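# Exponential Lower Bounds for Decision Lists of Equalities and Boxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every decision list of $k$ equality tests is almost constant on a rectangle of density $2^{-O(\log^6 k)}$. We derive the following results. (1) Decision lists of exact threshold functions that compute the inner product modulo 2 have length $2^{\Omega(n^{1/6})}$. The same bound holds for depth-two threshold circuits with arbitrary weights, unless the sum at the top gate undergoes exponential cancellation. (2) Some function with a linear-size, small-weight threshold circuit of depth two needs such lists of length $2^{n^{\Omega(1)}}$. (3) The rectangles can be found on-line. As a by-product, weighted votes of $t$ boxes in $\{0,\ldots,\ell-1\}^n$, each depending on $O(1)$ variables, with arbitrary weights and polynomially bounded cancellation, are learnable from equivalence queries in time quasi-polynomial in $n$, $t$ and $\log\ell$.

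**Key Words.** Boxes, Decision lists, Exact threshold functions, Circuit lower bounds, Communication complexity, On-line learning.

## 1. Introduction

Boxes that depend on few variables are among the simplest concepts over a large ordered alphabet. Beimel and Kushilevitz [2] learn unions of $t$ such boxes in $\{0,\ldots,\ell-1\}^n$ from equivalence queries in time $\mathrm{poly}(n,t,\log\ell)$. They note that, without membership queries, their method for replacing $\ell$ by $\log\ell$ is tied to one particular algorithm. That algorithm uses the fact that all the boxes of a union give the same answer. In a decision list [17], boxes overrule one another. A tiny box may overturn a slightly larger one, which overturns a still larger one, so there is no obvious size below which boxes can be ignored.

The same obstacle arises in circuit complexity. Once boxes are cut into dyadic pieces, membership in a piece of a given shape is an *equality* between a function of the point and a function of the target. An exact threshold gate, which tests a linear equation, is likewise an equality between the two halves of its input.

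Exponential lower bounds for depth-two threshold circuits are known when the top weights are small [10], [9], when the bottom weights are small [8], and when the circuit is a decision list of linear inequalities [19], [6]. The three proofs use discrepancy, sign rank and monochromatic rectangles, respectively. For unrestricted weights only small polynomial bounds are known (e.g., [12]). Decision lists of exact thresholds lie in none of the three classes. Chattopadhyay and Mande [7] showed that they can have exponential sign rank, and even a disjunction of equalities may have no large monochromatic rectangle [11]. To our knowledge, the literature contains no superpolynomial lower bound on the length of such a list for an explicit function.

In this work we prove an exponential one. In particular we show:

1. A decision list of exact thresholds that computes the inner product of two $n$-bit vectors has length $2^{\Omega(n^{1/6})}$. The bound extends to lists whose tests are polyhedra with few facets, and to depth-two threshold circuits with limited cancellation (Corollary 4.3).
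2. The function $\mathrm{MAJ}\circ\mathrm{XOR}$ requires length $2^{\Omega(n^{1/18})}$ (Theorem 4.4). For lists of inequalities, an exponential bound for this function appears in [6].
3. Weighted votes with limited cancellation are learnable in quasi-polynomial time in Blum's infinite attribute model [3]. This gives equivalence-query algorithms for lists of degenerate boxes and for decision trees with comparison nodes (Section 5). For decision lists of length $k$, the bounds of Klivans and Servedio [13] are exponential in $k^{1/3}$.

Superpolynomial lower bounds for circuits with unlimited cancellation remain open, as does polynomial-time learning in result 3.

All three results follow from one theorem, proved in Section 3. As in [19] and [11], we restrict attention to the inputs that satisfy an early, frequently satisfied test. Earlier tests that were rare may now become frequent, so the step must be repeated. We show that $O(\log k)$ repetitions suffice.

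To achieve this, each rare test is given a weight function that is large on all the tests correlated with it. The construction is an on-line form of the iteration of Rubio de Francia [18]. We scale these functions by exponentially distributed shifts, as Miller, Peng and Xu [15] do for distances in graph decompositions. Only a few of the functions then ever matter, and so the final set has a short description. Section 4 derives the lower bounds, and Section 5 the learning algorithm.

## 2. Preliminaries

### 2.1. Tests, Lists and Votes

A *test* is a function with values in $\{0,1\}$. An *equality* is a test on pairs $(u,v)$ of the form $\alpha(u)=\beta(v)$, where $\alpha$ and $\beta$ are arbitrary functions. A conjunction of equalities is an equality. A *threshold gate* tests a real linear inequality in the input bits, and an *exact threshold gate* tests a real linear equation.

Let $\varphi_1,\ldots,\varphi_k$ be tests, where $\varphi_k\equiv1$, and let $\mathrm{first}(z)$ be the least $j$ with $\varphi_j(z)=1$. A *decision list* with labels $\sigma_j\in\{\pm1\}$ outputs $\sigma_{\mathrm{first}(z)}$.

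**DEFINITION 2.1.** Let $\Gamma\ge1$. A function $f$ with values in $\{\pm1\}$ is a *$\Gamma$-vote* of $\varphi_1,\ldots,\varphi_k$ if there are real weights $c_j$ such that, for every $z$,
$$f(z)\sum_j c_j\varphi_j(z)\ \ge\ \frac1\Gamma\max_j|c_j\varphi_j(z)|\ >\ 0 .$$

Thus $\Gamma$ limits cancellation but does not limit the weights. A decision list is a $2$-vote, with $c_j=\sigma_j3^{-j}$. The sign of a nowhere-zero sum with integer weights of magnitude at most $W$ is a $W$-vote.

We always order the tests of a vote by decreasing $|c_j|$. We also append a constant test of weight $0$, and count it in $k$. If $i=\mathrm{first}(z)$ for some $z$, then $c_i\neq0$, and we define
$$\psi_i=\sum_{j\ge i}\frac{c_j}{|c_i|}\varphi_j .$$
Its coefficients lie in $[-1,1]$, and
$$|\psi_i|\le k\ \text{ everywhere},\qquad f(z)\psi_i(z)\ge1/\Gamma\ \text{ whenever }\mathrm{first}(z)=i. \tag{1}$$

### 2.2. The Learning Model

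In an *equivalence query* [1] the learner presents a hypothesis. It is either told that the hypothesis equals the target or given a point where they differ. Learning with these queries alone amounts to on-line learning [14].

In the *infinite attribute model* [3], an *example* is a set of at most $s$ attributes from an ordered universe of unbounded size. The tests have the form $a\in x$. A *list* is a sequence of attributes $a_1,\ldots,a_k$ in which $a_k$ belongs to every example; a dummy attribute ensures this. Then $\mathrm{first}(x)$ is the least $j$ with $a_j\in x$.

*Notation.* Logarithms are to base 2, and $k\ge2$. A *stream* is a finite sequence of examples, with repeated examples treated as distinct. For a stream $B$, we write $B[a]$ for its examples that contain $a$, and $\mathrm{avg}_B\,w$ for the average of $w$ over $B$. A *filter* is a deterministic procedure that reads a stream and accepts or rejects each example before seeing the next one.

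## 3. Isolating One Rule of a List

In this section we construct a small family of filters that works for all streams and all lists. Given $s$, $k$ and $0<\varepsilon<1$, let $K\ge2$ be the least power of two with $K\ge1/\varepsilon$ and $K\ge100sk^6\log K$. Put
$$m=\lfloor\log k\rfloor+1,\qquad Q=K^3,\qquad \eta=Q^{-(m+1)},\qquad \delta=\eta^{7m^2}.$$
Then $K=\mathrm{poly}(sk/\varepsilon)$ and $1/\delta=K^{O(m^3)}$. Since $m\le k$, we also have
$$\log(1/\delta)\le42k^3\log K. \tag{2}$$

**THEOREM 3.1.** *Let $T\ge\delta^{-2m-1}$ be a power of two. There is a family $\mathcal F$ of at most $\delta^{-8m^2}$ filters, depending only on $s,k,\varepsilon,T$, with the following property. For every stream of $T$ examples and every list of length $k$, there are $F\in\mathcal F$ and an index $i$ such that*

- *$F$ accepts at least $\delta^{2m}T$ examples, and*
- *all but an $\varepsilon$ fraction of the accepted examples have $\mathrm{first}(x)=i$.*

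*The family can be listed in time $\mathrm{poly}(\delta^{-m^2},\log T)$, and each filter runs in time $\mathrm{poly}(T)$.*

The filter is a cascade of $m$ stages, each passing a substream to the next. We first construct these substreams with full knowledge of the stream and the list. We then show that a short description suffices to reproduce them on-line.

### 3.1. Smoothing a Weight Function

Let $S$ be a stream whose length $N\ge\delta^{-3}$ is a power of two. Cut it into $K$ consecutive *blocks* of length $M=N/K$. An attribute $a$ is *frequent* in a block $B$ if $|B[a]|\ge\delta M$. For $x\in B$, let $r_a(x)$ be the number of examples of $B[a]$ up to and including $x$.

An attribute is *named* at the moment its number of occurrences in $S$ reaches $\delta^3N$. The names are $1,2,\ldots$, given in chronological order, with ties broken by the order of the universe. At most $s/\delta^3$ names are used.

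For $w\colon S\to[0,\infty)$ define $w^+$ block by block. For $x$ in the $p$th block let
$$w^+(x)=w(x)+\frac1{K^2}\sum_{a\in x}\frac{W_{<p}(a)}{r_a(x)+\delta M},$$
where $W_{<p}(a)$ is the sum of $w^+$ over the examples in earlier blocks that contain $a$. This operation is on-line and does not refer to the list.

**LEMMA 3.2.** (a) *We have $w^+\ge w$ and $\mathrm{avg}_S\,w^+\le2\,\mathrm{avg}_S\,w$.*

(b) *Suppose that $\mathrm{avg}_S\,w\le1$, and fix an attribute $a$. All but at most $1+\log(2K/\delta^2)$ of the blocks $B$ in which $a$ is frequent satisfy*
$$\mathrm{avg}_{B[a]}\,w^+\le\max\Bigl\{\delta,\ 2K^2\min_{B[a]}w^+\Bigr\}. \tag{3}$$

**PROOF.** (a) Clearly $w^+\ge w$. Let $W(a)$ be the sum of $w^+$ over $S[a]$. In one block, the terms that belong to $a$ contribute at most
$$K^{-2}W(a)\sum_{r=1}^M\frac1{r+\delta M}\le K^{-2}W(a)\ln(1+1/\delta).$$
There are $K$ blocks, and $\sum_aW(a)\le s\sum_Sw^+$. By (2), $s\ln(1+1/\delta)\le K/2$. Hence $\sum_Sw^+\le\sum_Sw+\frac12\sum_Sw^+$.

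(b) Let $a$ be frequent in the $p$th block $B$, and let $W_p(a)$ be the sum of $w^+$ over $B[a]$. If $W_p(a)\le\delta^2M$, the average in (3) is at most $\delta$. If $W_p(a)\le W_{<p}(a)$, use $r_a(x)+\delta M\le2|B[a]|$. Every $x\in B[a]$ then has $w^+(x)\ge W_p(a)/(2K^2|B[a]|)$, so (3) holds.

In each remaining block, the running sum for $a$ more than doubles and ends above $\delta^2M$. By (a) this sum never exceeds $2KM$. □

### 3.2. One Stage

Fix the stream and the list. At stage $q\in\{1,\ldots,m\}$ we create one *guard* $g=(q,j)$ for each $j\le k$. Its weight function on the input $S$ of that stage is
$$w_g(x)=\begin{cases}1&\text{if }a_j\in x,\ a_j\text{ was named before the block of }x,\text{ and }r_{a_j}(x)\le\delta M,\\0&\text{otherwise.}\end{cases}$$
Thus $\mathrm{avg}_S\,w_g\le\delta$. Blocks, counts and names always refer to the input of the current stage.

Each of the $mk$ guards has a fixed *multiplier* $h_g\in[1,\eta/\delta]$, to be chosen in Section 3.3. A guard is *live* from its creation until it is retired.

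Figure 1 describes stage $q$. The first stage receives the whole stream, the index $i=k$, and no guards.

---

**PROCEDURE STAGE$(q)$**

*Input:* a stream $S$, an index $i$, and the live guards with their weights $w_g$.

1. Create the guards $(q,1),\ldots,(q,k)$. Compute $w_g^+$ for every live guard.
2. Let $B$ be the first block in which no $a_j$ receives its name, and in which (3) holds for every live guard and every $a_j$ that is frequent in $B$.
3. Let $J$ be the set of $j<i$ such that $a_j$ was named before $B$. For $j\in J$ put
$$L(j)=\max_{g\text{ live}}\ \min_{B[a_j]}\ h_gw_g^+\qquad(\min\emptyset=\infty).$$
Choose $\lambda\in\{Q^{-q},Q^{-q-1}\}$ so that $C'=\{j\in J:\lambda\le L(j)<Q\lambda\}$ is smallest. Let $i'$ be the least $j\in J$ with $L(j)<\lambda$, or let $i'=i$ if there is none.
4. Put $B'=B[a_{i'}]$ and $\mu_g=\mathrm{avg}_{B'}\,w_g^+$. Call a live guard *critical* if $h_g\mu_g>\eta/4$.
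5. For each critical $g$, let $\tau_g$ be the least integral power of two with $\tau_g\ge2mk\mu_g$. Discard the examples of $B'$ with $w_g^+>\tau_g$, and retire $g$.
6. Let $N'$ be the largest power of two with $N'\le|B'|/2$. Output the stream $S'$ of the first $N'$ undiscarded examples of $B'$, the index $i'$, and the live guards with the weights $w_g^+$ restricted to $S'$.

**Fig. 1.** One stage of the construction.

---

At the start of stage $q$, let $N=|S|$. An index $j$ is *rare* if $|S[a_j]|<\delta N/K$. It is *guarded* if some live guard satisfies $h_gw_g\ge Q^{1-q}$ throughout $S[a_j]$. We regard the output of stage $m$ as the start of stage $m+1$.

**LEMMA 3.3.** *All $m$ stages can be carried out. At the start of stage $q$, for $1\le q\le m+1$:*

(i) *$N$ is a power of two, $N\ge\delta^{2(q-1)}T$, and every example of $S$ contains $a_i$;*

(ii) *every live guard has $h_g\,\mathrm{avg}_S\,w_g\le\eta$;*

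(iii) *there is a set $C$ with $|C|\le k/2^{q-1}$ such that every $j<i$ outside $C$ is rare or guarded.*

**PROOF.** For $q=1$ take $C=\{1,\ldots,k\}$. Assume (i)–(iii) for some $q\le m$. Then $N\ge\delta^{-3}$. The new guards also satisfy (ii), since $h_g\delta\le\eta$. In particular all the weights have average at most 1.

By Lemma 3.2(b) and (2), the number of blocks excluded in Step 2 is at most
$$k+mk^2\bigl(1+\log(2K/\delta^2)\bigr)\le88k^6\log K<K .$$
So $B$ exists.

If $j\in J$ and $a_j$ is not frequent in $B$, then the guard $(q,j)$ has weight 1 throughout $B[a_j]$. Hence $L(j)\ge1$. This has two consequences.

First, $a_{i'}$ is frequent in $B$. Indeed, either $L(i')<1$, or $i'=i$ and $B'=B$.

Second, every $j\in J$ that is rare or guarded has $L(j)\ge Q^{1-q}$. The two candidates for $C'$ are therefore disjoint subsets of $C$, and $|C'|\le|C|/2$.

Next, every live guard satisfies
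$$h_g\mu_g\le2K^2\lambda. \tag{4}$$
If $i'<i$, this follows from (3), because $h_g\delta\le\eta\le\lambda$ and $L(i')<\lambda$. If $i'=i$, then $B'$ is a whole block, and Lemma 3.2(a) with (ii) gives $h_g\mu_g\le2K\eta\le2K^2\lambda$.

By Markov's inequality, each critical guard discards at most a $1/(2mk)$ fraction of $B'$. At least half of $B'$ remains, so Step 6 can be carried out. Since $|B'|\ge\delta M$ and $\delta M$ is a power of two, $N'\ge\delta M/2\ge\delta^2N$. This proves (i) for $q+1$.

Also $N'>|B'|/4$. A guard that is not critical therefore has $h_g\,\mathrm{avg}_{S'}\,w_g^+\le4h_g\mu_g\le\eta$, which proves (ii).

We prove (iii) with the set $C'$. Let $j<i'$ and $j\notin C'$. If $j\notin J$, then $a_j$ is still unnamed at the end of $B$. Hence $|S'[a_j]|<\delta^3N\le\delta N'/K$, and $j$ is rare at stage $q+1$.

If $j\in J$, then $L(j)\ge\lambda$ by the choice of $i'$, and so $L(j)\ge Q\lambda$. Let $g$ attain the maximum that defines $L(j)$. If $g$ is not critical, then $j$ is guarded at stage $q+1$, because $Q\lambda\ge Q^{-q}$. If $g$ is critical, then (4) gives
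$$h_g\tau_g<8mkK^2\lambda\le Q\lambda .$$
Step 5 thus discards every example of $B'$ that contains $a_j$, and $j$ is rare. □

### 3.3. Choosing the Multipliers

The filter will have to identify the critical guards, but none of the others. By (4), a guard that crosses the critical threshold never overshoots it by much. With random multipliers, this is unlikely to happen many times.

To make this precise, consider the following game. Let $X_g$ be finitely many independent random variables with $\Pr[X_g>\theta]=e^{-\theta}$ for $\theta\ge0$. In each of $m$ rounds, a player chooses a threshold $\theta_g\in\mathbb R\cup\{\infty\}$ for every $g$ that has not yet been hit. We say that $g$ is *hit* if $X_g>\theta_g$. The hit is *close* if $X_g\le\theta_g+1/(2m)$. After each round the player learns only which indices were hit.

**LEMMA 3.4.** *For every deterministic player and every $b$, the probability that there are at least $b$ hits and that all hits are close is at most $2^{-b}$.* (See the Appendix.)

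**LEMMA 3.5.** *There are multipliers for which at most $m^2$ guards become critical during the $m$ stages.*

**PROOF.** Put $h_g=\eta^{-2mX_g}$. With probability at least $1-mke^{-3m}\ge3/4$, all the $X_g$ are at most $3m$. Then $1\le h_g\le\eta^{-6m^2}\le\eta/\delta$, and we call the outcome admissible.

Fix a sequence $\pi\in\{1,\ldots,k\}^m$. Modify the procedure so that Step 3 simply reads $i'$ from $\pi$. The modified procedure consults the multipliers only through the comparisons in Step 4. These have the form $X_g>\theta_g$, where
$$\eta^{-2m\theta_g}\mu_g=\eta/4 .$$
The value $\mu_g$ is determined by the outcomes of the comparisons in earlier stages. The modified procedure is therefore a player in the game. We use the threshold $\infty$ when $\mu_g=0$, when $g$ has not yet been created, or when some step could not be carried out.

By Lemma 3.4, the probability of more than $m^2$ hits, all of them close, is at most $2^{-m^2-1}$. There are $k^m<2^{m^2}$ sequences $\pi$. So there is an admissible outcome for which this event occurs for no $\pi$.

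Run the original procedure with this outcome. The run coincides with the modified run for some $\pi$. By (4), $h_g\mu_g\le2K^2/Q\le1/4$ at every comparison, which means that $X_g\le\theta_g+1/(2m)$. All hits are close, so there are at most $m^2$ of them. □

**PROOF OF THEOREM 3.1.** Use the multipliers of Lemma 3.5, and consider the output of stage $m$. By Lemma 3.3 it has at least $\delta^{2m}T$ examples, all containing $a_i$. The set $C$ is empty, since $k<2^m$. So every $j<i$ is rare or guarded.

If $j$ is rare, then $a_j$ occurs in at most a $\delta/K$ fraction of the output. If $j$ is guarded, then (ii) and Markov's inequality bound this fraction by $\eta Q^m=1/Q$. Hence $\mathrm{first}(x)=i$ outside a fraction $k/Q\le\varepsilon$.

It remains to produce this output with a filter. For each stage we record:

- the position of the block $B$;
- the name of $a_{i'}$, or the fact that $i'=i$;
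- the integer $\log(N/N')$.

For each critical guard we record:

- the stage at which it was created, and the name of its attribute in that stage;
- the stage at which it became critical, and the value $\tau_g$.

The name exists, since otherwise the weight of the guard would vanish identically. For a critical guard $\delta/4<\mu_g\le1/4$, so $\tau_g$ is a power of two between $\delta/2$ and $K$. Each record has at most $\delta^{-4}$ possible values, including a blank value. There are thus at most $\delta^{-4m-4m^2}\le\delta^{-8m^2}$ descriptions.

Given a description, each stage knows the length of its input in advance. It computes counts and names on-line. It also computes the weights of the recorded guards on-line, because the weight of a guard depends on the list only through that guard's attribute, and is zero until the attribute is named. When $i'\ne i$, the attribute $a_{i'}$ has been named before $B$ begins. So each stage can decide immediately whether to pass an example on.

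Let $\mathcal F$ consist of the filters given by all descriptions, where a filter rejects whenever its description cannot be followed. All weights are rational numbers of $\mathrm{poly}(T)$ bits, which gives the time bound. □

## 4. Rectangles and Lower Bounds

The filters do not depend on the list. Many lists must therefore share the same accepted set, and this gives a rectangle.

**THEOREM 4.1.** *Let $\varphi_1,\ldots,\varphi_k$ be equalities on $\{0,1\}^n\times\{0,1\}^n$, with $\varphi_k\equiv1$, and let $0<\varepsilon<1$. There are an index $i$ and a rectangle $U\times V$ of density at least $(\varepsilon/k)^{O(\log^5k)}$ such that $\mathrm{first}(u,v)=i$ on all but an $\varepsilon$ fraction of $U\times V$.*

**PROOF.** Let $\varphi_j$ test $\alpha_j(u)=\beta_j(v)$, with $\alpha_k$ and $\beta_k$ the same constant. Associate with $u$ the example $\{(j,\alpha_j(u)):j\le k\}$, and with $v$ the list $a_j=(j,\beta_j(v))$. The two meanings of "first" then agree. Take $s=k$.

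If $2^n<\delta^{-2m-1}$, let $U$ be a single row. Let $V$ be the set of columns that give the most common value of first in that row.

Otherwise apply Theorem 3.1 to the stream of all $T=2^n$ rows. Every column $v$ has a suitable pair $(F,i)$. Some pair serves a set $V$ containing at least a $\delta^{8m^2}/k$ fraction of the columns. Let $U$ be the set of rows that this filter accepts.

In both cases the density is at least $\delta^{8m^2+2m+1}/k=K^{-O(m^5)}$. □

Let $\mathrm{IP}(u,v)=(-1)^{u_1v_1+\cdots+u_nv_n}$.

**THEOREM 4.2.** *If $\mathrm{IP}$ is a $\Gamma$-vote of $k$ equalities, then $\log^5k\cdot\log(k\Gamma)=\Omega(n)$.*

**PROOF.** Apply Theorem 4.1 with $\varepsilon=1/(4k\Gamma)$, and let $R=U\times V$. By (1),
$$\sum_R\mathrm{IP}\cdot\psi_i\ \ge\ |R|\Bigl(\frac{1-\varepsilon}\Gamma-\varepsilon k\Bigr)\ \ge\ \frac{|R|}{2\Gamma}.$$

The equality $\alpha(u)=\beta(v)$ is the expectation of $\xi(\alpha(u))\,\xi(\beta(v))$, where $\xi$ assigns independent random signs to all values. The matrix of IP has spectral norm $2^{n/2}$. Hence $|\sum_R\mathrm{IP}\cdot\varphi_j|\le\sqrt{2^n|R|}$ for every $j$.

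The coefficients of $\psi_i$ lie in $[-1,1]$, so $|R|/(2\Gamma)\le k\sqrt{2^n|R|}$. The density of $R$ is thus at most $4k^2\Gamma^22^{-n}$. By Theorem 4.1 it is at least $(k\Gamma)^{-O(\log^5k)}$. □

Call a test an *$r$-polyhedron* if it is a conjunction of at most $r$ threshold gates and any number of exact threshold gates. For example, a box whose $d$ coordinates are arbitrary linear forms in the input is a $2d$-polyhedron.

**COROLLARY 4.3.** *There is a constant $c>0$ such that the following hold for all large $n$.*

(a) *Every decision list of exact threshold gates for $\mathrm{IP}$ has length at least $2^{cn^{1/6}}$. The same holds for decision lists of $r$-polyhedra with $r\le cn^{1/6}/\log n$.*

(b) *Suppose that $\mathrm{IP}$ is a $\Gamma$-vote of $k$ threshold gates. Then $\max\{k,\Gamma\}\ge2^{cn^{1/6}}$. If $k=\mathrm{poly}(n)$, then $\Gamma\ge2^{\Omega(n/\log^5n)}$.*

**PROOF.** A threshold gate can be written as $A(u)>B(v)$. Replacing the values of $A$ and $B$ by their ranks, we may assume that they are integers of $n+1$ bits. Then $A(u)>B(v)$ if and only if there is a position, necessarily unique, at which $A(u)$ has 1, $B(v)$ has 0, and all higher bits agree. For a fixed position this condition is an equality.

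An $r$-polyhedron is therefore a disjoint union of at most $(n+1)^r$ equalities. Replacing a test by disjoint pieces of the same weight preserves Definition 2.1. Now apply Theorem 4.2 with $k(n+1)^r$ in place of $k$, taking $\Gamma=2$ in (a) and $r=1$ in (b). □

For odd $n$ and $u,v\in\{\pm1\}^n$, let $(\mathrm{MAJ}\circ\mathrm{XOR})(u,v)$ be the sign of $\sum_ju_jv_j$. This function has a depth-two threshold circuit of linear size with small weights [6].

**THEOREM 4.4.** *Every decision list of equalities for $\mathrm{MAJ}\circ\mathrm{XOR}$ has length $2^{\Omega(n^{1/18})}$.*

**PROOF.** Let the length be $k$. Theorem 4.1 with $\varepsilon=1/n$ gives a rectangle $U\times V$ of density at least $2^{-D}$, where $\log n\le D=O(\log^5k\cdot\log(kn))$. Let $Z=\sum_ju_jv_j$ for a uniform point of this rectangle. The sign of $Z$ is constant outside a set of probability $1/n$, so $\mathbf E|Z|\le|\mathbf EZ|+2$.

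We use the level-1 and level-2 inequalities [16, Chapter 9]. They state that if $U\subseteq\{\pm1\}^n$ has density at least $2^{-D}$, with $D\ge1$, then
$$\sum_{|I|=d}\Bigl(\mathbf E_{u\in U}\prod_{j\in I}u_j\Bigr)^2=O(D^d)\qquad(d=1,2).$$
Applying them to $U$ and $V$, with the Cauchy–Schwarz inequality, gives $|\mathbf EZ|=O(D)$ and $\mathbf EZ^2\ge n-O(D^2)$.

Hoeffding's inequality on the whole cube gives
$$\Pr\bigl[|Z|>3\sqrt{nD}\,\bigr]\le2^{D+1}e^{-9D/2}\le n^{-2}.$$
Hence $\mathbf EZ^2\le3\sqrt{nD}\,\mathbf E|Z|+1=O(\sqrt n\,D^{3/2})$. The two bounds on $\mathbf EZ^2$ force $D=\Omega(n^{1/3})$, and the theorem follows. □

**REMARK 4.5.** Theorem 4.2 also applies to communication protocols that make $q\geq 1$ adaptive queries, each a disjunction of at most $2^b$ equalities. These protocols define the class $\mathrm P^{\mathrm{NP}^{\mathrm{EQ}}}$.

Go through the answer strings in decreasing lexicographic order. For each string, list all conjunctions that take one equality from each query answered 1. The first satisfied conjunction belongs to the true answer string, and the list has length at most $2^{q(b+1)}$. Thus a protocol for IP has $q(b+1)=\Omega(n^{1/6})$.

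## 5. Learning Votes of Degenerate Boxes

We now use the fact that the filters are on-line. The learner is given $s$, $k$ and $\Gamma$. It applies Theorem 3.1 with $\varepsilon=1/(80k\Gamma)$ and $T=\delta^{-2m-1}$, and feeds the stream of its counterexamples to all the filters.

Each filter runs its own Perceptron, viewing examples as 0/1 vectors. The Perceptrons are combined by Blum's rule for specialists [5]. Figure 2 gives the details; we take $\mathrm{sign}(0)=1$.

---

**ALGORITHM LEARN_VOTE**

1. For every $F\in\mathcal F$ set $\rho_F\leftarrow1$ and $z_F\leftarrow0$.
2. Call $F$ *awake* on $x$ if it would accept $x$ as the next example of the stream. Ask an equivalence query with
$$H(x)=\mathrm{sign}\Bigl(\sum_{F\text{ awake on }x}\rho_F\,\mathrm{sign}\langle z_F,x\rangle\Bigr).$$
Halt if $H$ is correct.
3. Let $x$ be the counterexample. For each $F$ awake on $x$: if $\mathrm{sign}\langle z_F,x\rangle=f(x)$, multiply $\rho_F$ by $3/2$; otherwise halve $\rho_F$ and add $f(x)x$ to $z_F$.
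4. Append $x$ to the stream and return to Step 2.

**Fig. 2.** Learning a vote with equivalence queries.

---

**THEOREM 5.1.** *In the infinite attribute model,* LEARN_VOTE *learns every $\Gamma$-vote $f$ of $k$ attributes. It uses $(sk\Gamma)^{O(\log^4k)}$ equivalence queries and time $(sk\Gamma)^{O(\log^5k)}$.*

**PROOF.** On a counterexample, the awake filters that err have at least as much total score $\rho_F$ as those that are right. So $\sum_F\rho_F$ never exceeds $|\mathcal F|$.

Suppose that $T$ counterexamples are received. Take $F$ and $i$ from Theorem 3.1. Say that $F$ accepts $N\ge1/\delta$ examples, and that its Perceptron errs on $E$ of them.

Each update increases $\|z_F\|^2$ by at most $s$, so $\|z_F\|^2\le Ns$. View $\psi_i$ as a vector of norm at most $\sqrt k$. By (1), each update increases $\langle z_F,\psi_i\rangle$ by at least $1/\Gamma$, apart from at most $\varepsilon N$ updates that decrease it by at most $k$. Hence
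$$E/\Gamma-2k\varepsilon N\le\sqrt{Nsk}.$$
So $E\le N/40+\Gamma\sqrt{Nsk}\le N/10$, where the last step uses $N\ge K^{42}$ and $K\ge s,k,\Gamma$.

It follows that
$$\rho_F\ge(3/2)^{0.9N}2^{-0.1N}\ge2^{0.4/\delta}>\delta^{-8m^2}\ge|\mathcal F|,$$
a contradiction. The algorithm therefore halts within $T$ queries, in time $\mathrm{poly}(T,\delta^{-m^2})$. □

As in [2], a box in $\{0,\ldots,\ell-1\}^n$ is *$d$-degenerate* if it depends on at most $d$ variables.

**COROLLARY 5.2.** *The $\Gamma$-votes of $t$ boxes that are $d$-degenerate can be learned from equivalence queries in time*
$$\exp\Bigl(O\bigl((\log(t\Gamma)+d\log(2n\log\ell))^6\bigr)\Bigr).$$
*In particular, the time is quasi-polynomial in $n$, $t$ and $\log\ell$ for decision lists of $t$ boxes that are $O(1)$-degenerate, and for decision trees with comparison nodes and $t$ leaves.*

**PROOF.** Put $b=\lceil\log\ell\rceil$, and view the domain as a subset of $\{0,\ldots,2^b-1\}^n$. Take as attributes the $d$-degenerate boxes whose sides are dyadic intervals. A point lies in at most $(nb+1)^d$ of them. Every $d$-degenerate box is, on the domain, a disjoint union of at most $(2b)^d$ of them. Apply Theorem 5.1.

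A binary tree with $t$ leaves has a leaf at depth at most $\log t$. Make the box that leads to this leaf the next rule of a list, delete the leaf, and repeat [4]. This yields a decision list of $t$ boxes that are $\lfloor\log t\rfloor$-degenerate. □

## Appendix. The Threshold Game

**PROOF OF LEMMA 3.4.** Let $\beta=1/(2m)$. Define $Y_g=1$ if $g$ is never hit, $Y_g=2$ if it has a close hit, and $Y_g=0$ otherwise. By Markov's inequality it suffices to prove $\mathbf E\prod_gY_g\le1$.

Consider first a single variable $X$. A strategy for $r$ rounds is then just a sequence of $r$ thresholds. Let $V_r(y)$ be the supremum of $\mathbf E[Y\cdot\mathbf 1(X\le y)]$ over these sequences. Then $V_0(y)=\Pr[X\le y]$. Starting the sequence with $\theta$ shows that, for every $\theta$,
$$2\Pr\bigl[\theta<X\le\min\{\theta+\beta,y\}\bigr]+V_{r-1}(\min\{\theta,y\})\le V_r(y). \tag{5}$$

We claim that every strategy for $r$ rounds, on any finite set of variables, satisfies
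$$\mathbf E\prod_gY_g\,\mathbf 1(X_g\le y_g)\le\prod_gV_r(y_g)$$
for all $y_g\in\mathbb R\cup\{\infty\}$. For $r=0$ this is independence.

For $r>0$, let $\theta_g$ be the thresholds of the first round. Fix the set $Z$ of indices hit in that round. The later play is then a fixed strategy on the variables outside $Z$. By independence and induction, the contribution of $Z$ to the expectation is at most
$$\prod_{g\in Z}2\Pr\bigl[\theta_g<X_g\le\min\{\theta_g+\beta,y_g\}\bigr]\ \prod_{g\notin Z}V_{r-1}(\min\{\theta_g,y_g\}).$$
Summing over $Z$ and applying (5) proves the claim.

It remains to show that $V_m(\infty)\le1$. Given $m$ thresholds, let $\theta^*$ be the larger of 0 and their minimum. A hit has probability $e^{-\theta^*}$. Close hits occur on at most $m$ intervals of length $\beta$, and on these the density of $X$ is at most $e^{-\theta^*}$. Therefore
$$\mathbf EY\le1-e^{-\theta^*}+2m\beta e^{-\theta^*}=1.\qquad\square$$

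## References

[1] D. Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.

[2] A. Beimel and E. Kushilevitz. Learning boxes in high dimension. *Algorithmica*, 22:76–90, 1998.

[3] A. Blum. Learning Boolean functions in an infinite attribute space. *Machine Learning*, 9:373–386, 1992.

[4] A. Blum. Rank-$r$ decision trees are a subclass of $r$-decision lists. *Information Processing Letters*, 42:183–185, 1992.

[5] A. Blum. Empirical support for Winnow and weighted-majority algorithms: results on a calendar scheduling domain. *Machine Learning*, 26:5–23, 1997.

[6] A. Chattopadhyay, M. Mahajan, N. Mande, and N. Saurabh. Lower bounds for linear decision lists. arXiv:1901.05911, 2019.

[7] A. Chattopadhyay and N. S. Mande. A short list of equalities induces large sign rank. In *Proc. 59th Annual IEEE Symp. on Foundations of Computer Science*, 2018.

[8] J. Forster, M. Krause, S. V. Lokam, R. Mubarakzjanov, N. Schmitt, and H. U. Simon. Relations between communication complexity, linear arrangements, and computational complexity. In *Proc. 21st Conf. on Foundations of Software Technology and Theoretical Computer Science*, 2001.

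[9] M. Goldmann, J. Håstad, and A. A. Razborov. Majority gates vs. general weighted threshold gates. *Computational Complexity*, 2:277–300, 1992.

[10] A. Hajnal, W. Maass, P. Pudlák, M. Szegedy, and G. Turán. Threshold circuits of bounded depth. *Journal of Computer and System Sciences*, 46(2):129–154, 1993.

[11] R. Impagliazzo and R. Williams. Communication complexity with synchronized clocks. In *Proc. 25th Annual IEEE Conf. on Computational Complexity*, pages 259–269, 2010.

[12] D. M. Kane and R. Williams. Super-linear gate and super-quadratic wire lower bounds for depth-two and depth-three threshold circuits. In *Proc. 48th Annual ACM Symp. on the Theory of Computing*, 2016.

[13] A. R. Klivans and R. A. Servedio. Toward attribute efficient learning of decision lists and parities. *Journal of Machine Learning Research*, 7:587–602, 2006.

[14] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

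[15] G. L. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. In *Proc. 25th ACM Symp. on Parallelism in Algorithms and Architectures*, 2013.

[16] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[17] R. L. Rivest. Learning decision lists. *Machine Learning*, 2(3):229–246, 1987.

[18] J. L. Rubio de Francia. Factorization theory and $A_p$ weights. *American Journal of Mathematics*, 106:533–547, 1984.

[19] G. Turán and F. Vatan. Linear decision lists and partitioning algorithms for the construction of neural networks. In *Foundations of Computational Mathematics*, pages 414–423. Springer, 1997.
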